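# Exact Reduction of Piecewise Linear-Quadratic Convex-Composite Optimization to Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local theory of minimizing $f(x):=h(c(x))$, where $c$ is $\mathcal C^2$-smooth and $h$ is convex, piecewise linear-quadratic (PLQ), and possibly infinite-valued. This theory has been developed by analogy with nonlinear programming. We show that the analogy comes from an exact equivalence. Every convex PLQ function has a lift, independent of $c$, that turns the composite problem into a smooth nonlinear program. The lift preserves KKT pairs, local minimizers, the basic constraint qualification, uniqueness of multipliers, second-order sufficiency, and both metric and strong metric subregularity. It turns Newton's method into sequential quadratic programming, iterate by iterate. No nondegeneracy, strict complementarity, or stability is assumed. We then find the limit of the equivalence. A strongly metrically regular minimizer has a local lift satisfying linear independence and strong second-order sufficiency if and only if an explicit transversality condition holds. That condition can fail for the squared $\ell_1$-norm.

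*Keywords:* convex-composite optimization, piecewise linear-quadratic functions, nonlinear programming, Newton's method, strong metric subregularity, strong metric regularity.

## 1. Introduction

We consider the *convex-composite* problem

$$
\min_{x\in\mathbb R^n}\ f(x):=h(c(x)),\tag{$\mathbf P$}
$$

in which $c:\mathbb R^n\to\mathbb R^m$ is $\mathcal C^2$-smooth and $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex and piecewise linear-quadratic (PLQ). This class has a complete second-order calculus [21, 23]. It contains nonlinear programming (NLP), minimax problems, and many robust and sparse estimators [2]. Newton's method for $\mathbf P$ moves from $(x^k,y^k)$ to a primal-dual stationary pair of

$$
\min_{x\in\mathbb R^n}\ h\big(c(x^k)+\nabla c(x^k)[x-x^k]\big)+\tfrac12[x-x^k]^\top H_k[x-x^k],
\qquad H_k:=\textstyle\sum_i y_i^k\nabla^2c_i(x^k).\tag{$\mathbf P_k$}
$$

Womersley [26] analyzed this method for finite piecewise linear $h$. Cibulka, Dontchev, and Kruger [6] characterized strong metric subregularity of the KKT mapping in NLP. Burke and Engle [5] carried both results to PLQ functions, and compared their hypotheses with linear independence, strict complementarity, and second-order sufficiency; see also [16]. Sarabi [24] showed that a unique multiplier and second-order sufficiency are enough for Newton's method. Hang and Sarabi [11] removed uniqueness for a stabilized method. These theorems have NLP prototypes [4, 6, 9, 18], yet each was proved anew from the PLQ calculus. Is the PLQ theory more general than its prototype, or is it the same theory in other variables?

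Reductions to NLP are known in special cases. A polyhedral $h$ can be replaced by its epigraph. The penalties of extended nonlinear programming can be removed by quadratic programming duality [22], but they have structure that general PLQ functions lack [25]. Even these reductions can change the local theory. For example, the epigraph constraints of $\|\cdot\|_\infty$ are linearly dependent at the origin when $m\ge2$, so a unique multiplier can become nonunique.

We answer the question in two stages. First, we construct a *regular lift* of every convex PLQ function (Theorem 4.1). It converts $\mathbf P$, for every $c$, into a nonlinear program with an equivalent KKT system and the same Newton iterates (Theorem 5.1). Second, we determine when the lift can be chosen to satisfy Robinson's conditions for strong regularity (Theorem 7.1). Strong regularity of $\mathbf P$ itself has been studied by generalized differentiation [3, 10]. We show that, at a minimizer, exactly one obstruction separates it from Robinson's conditions for a lift.

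The construction borrows three ideas. Barycentric variables are classical in piecewise linear programming. The encoding of piecewise affine maps by complementarity goes back at least to Eaves and Lemke [8]. Hempel, Goulart, and Lygeros [12] realize such maps through solutions of parametric programs, whereas we must prescribe the optimal value and keep the multipliers unique. The second stage uses the piecewise isometries of Zalgaller [27], Krat [14], and Akopyan [1].

Section 2 fixes notation and states the results we cite. Section 3 defines regular lifts, and Section 4 constructs them. Section 5 proves the equivalence with NLP and applies it. Section 6 develops the geometric tool for Section 7, which treats strong metric regularity.

## 2. Notation

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For a convex set $C$, the parallel subspace, normal cone, and tangent cone are $\operatorname{par}C$, $N(\cdot\,|\,C)$, and $T(\cdot\,|\,C)$. A set is *piecewise polyhedral* if it is a finite union of polyhedra. A single-valued map with convex domain and piecewise polyhedral graph is continuous and piecewise affine, and hence Lipschitz. We often use the following standard fact.

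**(F1)** If a quadratic form is positive definite on $\operatorname{Null}(M)$, then adding $r\|M\cdot\|^2$ makes it positive definite for all large $r$.

### 2.2. Convex Analysis

A proper function $h$ is *PLQ* if its domain is a finite union of nonempty polyhedra $C_k$, on each of which $h$ agrees with a quadratic function $q_k$. Let $h$ also be convex. By [23, 10.21, 10.22, 12.30]:

- $\operatorname{dom}h$ is polyhedral, and $h$ is continuous and subdifferentiable on it;
- $\operatorname{gph}\partial h$ is piecewise polyhedral;
- the chain rule for $h$ composed with an affine map needs no qualification.

The one-sided directional derivatives are denoted by $h'$ and $h''$. We call $h$ *homogeneous* if $h(tz)=t^2h(z)$ for $t>0$. Convexity will be checked along segments as follows.

**(F2)** A continuous, piecewise smooth function on an interval is convex if its pieces are convex and its derivative has no downward jumps.

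### 2.3. Variational Analysis

Let $0\in S(\bar\omega)$. The mapping $S$ is *metrically subregular* there if
$$\operatorname{dist}(\omega,S^{-1}(0))\le\kappa\operatorname{dist}(0,S(\omega))$$
for some $\kappa$ and all $\omega$ near $\bar\omega$. It suffices to check this when the right side is small. Subregularity is *strong* if $\bar\omega$ is also an isolated zero. The mapping is *strongly metrically regular* if $S^{-1}$ has a Lipschitz single-valued localization around $0$ for $\bar\omega$. This property is unchanged when a $\mathcal C^1$ summand of $S$ is linearized [7, Section 3G].

**Theorem 2.1** (Robinson [19]). *A mapping with piecewise polyhedral graph is metrically subregular at each of its zeros.*

A *strong local minimizer* is one with quadratic growth. LICQ and MFCQ denote the linear independence and Mangasarian–Fromovitz constraint qualifications. *Robinson's conditions* consist of LICQ and strong second-order sufficiency. The latter requires the Hessian of the Lagrangian to be positive definite on the common null space of the gradients of the equality constraints and of the inequalities with positive multipliers.

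**Theorem 2.2** (Nonlinear programming). *Consider a KKT pair of a nonlinear program with $\mathcal C^2$ data.*

(a) *Second-order sufficiency implies strong local minimality and metric subregularity of the KKT mapping* [13, Chapter 1].

(b) *The multiplier is unique and second-order sufficiency holds if and only if the point is a strong local minimizer and the KKT mapping is strongly metrically subregular* [6, Theorem 7.1].

(c) *Robinson's conditions imply strong metric regularity of the KKT mapping* [18].

## 3. Convex-composite problems and their lifts

**Definition 3.1** (KKT mapping [5]). The KKT mapping of $\mathbf P$ is $g+G$, where
$$g(x,y):=\big(\nabla c(x)^\top y,\,-c(x)\big),\qquad G(x,y):=\{0\}\times\partial h^\star(y).$$
Its zeros are the *KKT pairs*. The multiplier set at $x$ is $M(x):=\partial h(c(x))\cap\operatorname{Null}(\nabla c(x)^\top)$.

At a reference pair $(\bar x,\bar y)$ we write
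$$\bar c:=c(\bar x),\qquad A:=\nabla c(\bar x),\qquad H:=\textstyle\sum_i\bar y_i\nabla^2c_i(\bar x).$$
The basic constraint qualification and the second-order sufficient condition are
$$\operatorname{Null}(A^\top)\cap N(\bar c\,|\operatorname{dom}h)=\{0\},\tag{BCQ}$$
$$\langle d,Hd\rangle+h''(\bar c;Ad)>0\quad\text{whenever }d\ne0\text{ and }h'(\bar c;Ad)\le0.\tag{SOSC}$$

**Definition 3.2** (Regular lift). Let $q$ be a quadratic function on $\mathbb R^N$ with Hessian $W$, let $E\in\mathbb R^{m\times N}$, and let
$$\Omega=\{u\mid B_iu\le b_i\ (i\in I),\ B_iu=b_i\ (i\in J)\}.$$
The triple $(q,E,\Omega)$ is a *regular lift* of $h$ if:

- **(L1)** at every point of $\Omega$, the active rows $B_i$ are linearly independent;
- **(L2)** $W$ is positive definite on $\operatorname{Null}(E)\cap\operatorname{Null}(B_J)$;
- **(L3)** $h(z)=\min\{q(u)\mid u\in\Omega,\ Eu=z\}$ for all $z$, with $\min\emptyset=+\infty$.

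The lift is *definite* if $W$ is positive definite on all of $\operatorname{Null}(B_J)$.

The function $q$ need not be convex, but (L2) makes it strongly convex on each feasible set in (L3). Given (L2), property (L3) therefore holds if $E\Omega=\operatorname{dom}h$ and each $z\in\operatorname{dom}h$ admits $u\in\Omega$ and $y$ with
$$Eu=z,\qquad q(u)=h(z),\qquad E^\top y-\nabla q(u)\in N(u\,|\,\Omega).\tag{1}$$

**Definition 3.3** (Lifted program). The nonlinear program associated with a regular lift is
$$\min_{x,u}\ q(u)\quad\text{subject to}\quad c(x)-Eu=0,\quad u\in\Omega.\tag{$\mathbf N$}$$
Its KKT mapping is $\Psi(x,y,u,\lambda):=\{\nabla c(x)^\top y\}\times\mathcal T(c(x),y,u,\lambda)$, where
$$\mathcal T(z,y,u,\lambda):=\begin{pmatrix}\nabla q(u)-E^\top y+B^\top\lambda\\ Eu-z\\ b-Bu+N(\lambda\,|\,\mathbb R_+^I\times\mathbb R^J)\end{pmatrix}.$$

**Lemma 3.1.** *Let $(q,E,\Omega)$ be a regular lift of a convex PLQ function $h$.*

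(a) *The minimizer $u(z)$ in* (L3) *is unique and piecewise affine. For some $\gamma>0$,*
$$q(u)\ge h(Eu)+\gamma\|u-u(Eu)\|^2\qquad(u\in\Omega).$$

(b) *There is a Lipschitz map $\Theta$ on $\operatorname{gph}\partial h$, with first component $u(z)$, such that*
$$0\in\mathcal T(z,y,u,\lambda)\iff y\in\partial h(z)\ \text{ and }\ (u,\lambda)=\Theta(z,y).$$

*Proof.* Uniqueness and the inequality follow from (L2).

By (F1), the function $q_r:=q+\frac r2\|E\cdot\|^2$ is convex on $\Omega$ for some $r\ge0$. Its value function is $h+\frac r2\|\cdot\|^2$. Hence $y\in\partial h(z)$ and $u=u(z)$ hold exactly when $Eu=z$ and $u$ minimizes $q_r-\langle y+rz,E\cdot\rangle$ over $\Omega$. By convexity, the last requirement means $E^\top y-\nabla q(u)\in N(u\,|\,\Omega)$. By (L1), this normal vector determines $\lambda$ uniquely. This defines $\Theta$ and proves the equivalence.

The graph of $\Theta$ is $\mathcal T^{-1}(0)$, which is piecewise polyhedral. So is its projection, the graph of $u(\cdot)$. Finally, $(z,y)\mapsto z+y$ maps $\operatorname{gph}\partial h$ bijectively onto $\mathbb R^m$. Thus $\Theta$ is a piecewise affine function of $z+y$, and is Lipschitz. ∎

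## 4. Geometry of PLQ Functions and Existence of Lifts

We begin with a homogeneous convex PLQ function $\varphi$. A *fan for $\varphi$* is a finite simplicial fan with union $\operatorname{dom}\varphi$, on each cone of which $\varphi$ is a quadratic form. To obtain one, take the tangent cones at $0$ of the pieces, cut them by all their defining hyperplanes and the coordinate hyperplanes, and triangulate.

Let $g_1,\dots,g_N$ generate the rays of the fan, and put $E:=[g_1\cdots g_N]$. Each $z\in\operatorname{dom}\varphi$ has a unique representation $z=E\beta(z)$ with $\beta(z)\ge0$ supported on the generators of one cone. The map $\beta$ is continuous and piecewise linear.

On a maximal cone $\sigma$, write $\varphi(z)=\frac12\langle z,Q_\sigma z\rangle$ with $Q_\sigma$ symmetric. Since $\sigma$ has interior relative to $\operatorname{span}\operatorname{dom}\varphi$, and $\partial\varphi$ has closed graph,
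$$Q_\sigma z\in\partial\varphi(z)\qquad(z\in\sigma).\tag{2}$$

**Definition 4.1** (Admissible matrix). A symmetric $N\times N$ matrix $Q$ is *admissible* if $Q_{ij}\ge\varphi'(g_j;g_i)$ for all $i,j$, with equality when $g_i$ and $g_j$ lie in a common cone.

These derivatives are finite. If $g_i,g_j\in\sigma$, then $\varphi'(g_j;g_i)=\langle Q_\sigma g_j,g_i\rangle$ is symmetric in $i$ and $j$. Consequently
$$Q_{ij}:=\max\{\varphi'(g_j;g_i),\ \varphi'(g_i;g_j)\}$$
is admissible.

**Lemma 4.1.** *Let $Q$ be admissible and let $z$ lie in a maximal cone $\sigma$. Put $u=\beta(z)$ and $y=Q_\sigma z$. Then*
$$E^\top y-Qu\in N(u\,|\,\mathbb R_+^N),\qquad \tfrac12\langle u,Qu\rangle=\varphi(z).$$

*Proof.* By (2), for every $i$,
$$\langle y,g_i\rangle=\sum_{g_j\in\sigma}u_j\langle Q_\sigma g_j,g_i\rangle\le\sum_{g_j\in\sigma}u_j\varphi'(g_j;g_i)\le(Qu)_i.$$
Equality holds if $g_i\in\sigma$, and in particular if $u_i>0$. This proves the inclusion and gives $\langle u,Qu\rangle=\langle y,z\rangle=2\varphi(z)$. ∎

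The barycentric coordinates are thus stationary and have the correct value. The next lemma supplies the curvature required by (L2) without disturbing either property.

**Lemma 4.2.** *Let $\eta$ be a continuous piecewise affine map on a polyhedron $C$. There is a quadratic function $\Gamma(z,p,v)$, with $v\in\mathbb R^\ell$, such that:*

(a) $\Gamma(z,p,v)\ge0$ *for all $z$, all $p$, and all $v\ge0$;*

(b) *each $z\in C$ admits $v(z)\ge0$ with $\Gamma(z,\eta(z),v(z))=0$;*

(c) *the Hessian of $\Gamma$ in $(p,v)$ is positive definite.*

*Proof.* Each component of $\eta$ is a finite maximum of finite minima of affine functions [17]. Since $\max\{a,b\}=b+(a-b)_+$, we can evaluate $\eta$ in finitely many steps of the following form. At step $k$, evaluate an affine function $a_k=a_k(z,v_1,\dots,v_{k-1})$ and set
$$v_k=(v_k^+,v_k^-):=\big((a_k)_+,(-a_k)_+\big).$$
At the end, $\eta(z)=a_*(z,v)$ for an affine map $a_*$.

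Now regard the $v_k$ as independent variables, and define
$$\Gamma_k:=(v_k^+-v_k^--a_k)^2+2v_k^+v_k^-=\|v_k\|^2-2a_k(v_k^+-v_k^-)+a_k^2.$$
The first expression is nonnegative for $v\ge0$ and vanishes at the computed values. The second shows that the Hessian in $v_k$ is $2I$.

Suppose $\sum_{j<k}\epsilon_j\Gamma_j$ has a positive definite Hessian in $(v_1,\dots,v_{k-1})$. By (F1), $\sum_{j\le k}\epsilon_j\Gamma_j$ has a positive definite Hessian in $(v_1,\dots,v_k)$ for small $\epsilon_k>0$. Choose the weights successively and put
$$\Gamma:=\sum_k\epsilon_k\Gamma_k+\|p-a_*(z,v)\|^2.\qquad∎$$

The points in (b) minimize $\Gamma$ subject only to $v\ge0$. At these points,
$$\nabla_z\Gamma=0,\qquad\nabla_p\Gamma=0,\qquad-\nabla_v\Gamma\in N(v(z)\,|\,\mathbb R_+^\ell).\tag{3}$$

**Proposition 4.1.** *Every homogeneous convex PLQ function $\varphi$ has a regular lift in which $\Omega$ is a nonnegative orthant. If some fan for $\varphi$ has a positive semidefinite admissible matrix, then $\varphi+\frac\epsilon2\|\cdot\|^2$ has a definite regular lift for every $\epsilon>0$.*

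*Proof.* Let $Q$ be admissible, and apply Lemma 4.2 to $\beta$. On $\Omega=\mathbb R_+^N\times\mathbb R_+^\ell$, use the map $(u,v)\mapsto Eu$ and the objective
$$q(u,v):=\tfrac12\langle u,Qu\rangle+\rho\,\Gamma(Eu,u,v).$$
Property (L1) is immediate, and the image of $\Omega$ is $\operatorname{dom}\varphi$. Lemma 4.1 and (3) verify (1) at $(\beta(z),v(z))$ for every $\rho>0$. By Lemma 4.2(c), property (L2) holds for large $\rho$.

If $Q\succeq0$, add $\frac\epsilon2\|Eu\|^2$ to $q$ and replace $y$ by $y+\epsilon z$ in (1). By (F1), $\frac\epsilon2\|z\|^2+\rho\Gamma(z,u,v)$ has a positive definite Hessian in $(z,u,v)$ for small $\rho>0$. This choice gives a definite lift. ∎

We can now treat arbitrary PLQ functions.

**Theorem 4.1** (Existence of regular lifts). *Every convex PLQ function has a regular lift.*

*Proof.* Choose $r\ge0$ and $\alpha$ so large that every $q_k+\frac r2\|\cdot\|^2+\alpha$ is strongly convex and positive on $\mathbb R^m$. Its homogenization $\hat q_k(z,t)$ is then a positive definite form. Put $h_1:=h+\frac r2\|\cdot\|^2+\alpha$.

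On each piece, $\sqrt{h_1}$ is the norm of an affine map. Along a segment, its derivative jumps have the same signs as those of $h_1$. By (F2), it is convex. Let $\varphi$ be the square of its closed perspective [20, Corollary 8.5.2]. Thus $\varphi$ is convex and homogeneous, is infinite for $t<0$, and satisfies
$$\varphi(z,t)=t^2h_1(z/t)\quad(t>0),\qquad\varphi(z,0)=\lim_{s\to\infty}s^{-2}h_1(z_0+sz).$$
The limit does not depend on $z_0\in\operatorname{dom}h$.

It follows that $\varphi=\hat q_k$ on the closed cone generated by $C_k\times\{1\}$. These cones cover $\operatorname{dom}\varphi$, because a ray in $\operatorname{dom}h$ eventually lies in one $C_k$. Hence $\varphi$ is PLQ.

Take the orthant lift of $\varphi$ from Proposition 4.1, and write its linear map as $u\mapsto(Eu,\langle e,u\rangle)$. Impose $\langle e,u\rangle=1$, and subtract $\frac r2\|Eu\|^2+\alpha$ from the objective. This gives (L2) and (L3) for $h$. At each feasible point, some $u_i$ with $e_i\ne0$ is positive, so (L1) also holds. ∎

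**Remark 1.** For fixed $m$, the construction uses polynomially many variables in the number of hyperplanes defining $h$. Separable sums can be lifted term by term. Exponential dependence on $m$ is unavoidable in general. Indeed, Lemma 3.1 and (L1) show that $\partial h(z)$ has at most $|I|$ facets, so $h=\|\cdot\|_\infty$ requires $|I|\ge2^m$.

## 5. Metric Subregularity of the KKT Mapping and Newton's Method

One lift of $h$ serves every inner mapping and every solution.

**Theorem 5.1** (Equivalence with nonlinear programming). *Let $(q,E,\Omega)$ be a regular lift of a convex PLQ function $h$, and let $c$ be any $\mathcal C^2$ mapping.*

(a) *The map $(x,y)\mapsto(x,y,\Theta(c(x),y))$ is a locally bi-Lipschitz bijection between the KKT pairs of $\mathbf P$ and those of $\mathbf N$. In particular, it preserves uniqueness of multipliers.*

(b) *At any current point $(x^k,y^k,u^k,\lambda^k)$, the KKT points of the sequential quadratic programming (SQP) subproblem for $\mathbf N$ are exactly*
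$$\big(x,\ y,\ \Theta(c(x^k)+\nabla c(x^k)[x-x^k],\,y)\big),$$
*where $(x,y)$ ranges over the primal-dual stationary pairs of $\mathbf P_k$.*

(c) *A point $\bar x\in\operatorname{dom}f$ is a local, or strong local, minimizer of $\mathbf P$ if and only if $(\bar x,u(\bar c))$ is one for $\mathbf N$.*

(d) (BCQ) *holds at $\bar x$ if and only if* MFCQ *holds at $(\bar x,u(\bar c))$.*

(e) *At corresponding KKT pairs,* (SOSC) *is equivalent to second-order sufficiency for $\mathbf N$.*

(f) *At corresponding KKT pairs, $g+G$ is metrically subregular if and only if $\Psi$ is. The same holds for strong metric subregularity.*

*Proof.* Write $\bar u=u(\bar c)$.

(a) Apply Lemma 3.1(b) with $z=c(x)$.

(b) The Hessian of the Lagrangian of $\mathbf N$ is $\operatorname{diag}(H_k,W)$. Since $q$ is quadratic, the SQP subproblem is, up to a constant,
$$\min\big\{q(u)+\tfrac12[x-x^k]^\top H_k[x-x^k]\ \big|\ Eu=c(x^k)+\nabla c(x^k)[x-x^k],\ u\in\Omega\big\}.$$
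With $z=c(x^k)+\nabla c(x^k)[x-x^k]$, its KKT conditions are
$$H_k[x-x^k]+\nabla c(x^k)^\top y=0,\qquad0\in\mathcal T(z,y,u,\lambda).$$
Apply Lemma 3.1(b) again.

(c) On the feasible set, $q(u)\ge f(x)+\gamma\|u-u(c(x))\|^2$, with equality when $u=u(c(x))$. The map $u\circ c$ is locally Lipschitz on $\operatorname{dom}f$. Both equivalences follow.

(d) In dual form, MFCQ says that $(y,\lambda)=0$ is the only solution of
$$A^\top y=0,\qquad E^\top y=B^\top\lambda$$
with $\lambda_I\ge0$ and $\lambda$ supported on the active rows. Since $E\Omega=\operatorname{dom}h$, we have $E^\top y\in N(\bar u\,|\,\Omega)$ exactly when $y\in N(\bar c\,|\operatorname{dom}h)$. By (L1), $y=0$ forces $\lambda=0$. Thus MFCQ is (BCQ).

(e) A direction $(d,\delta)$ is critical for $\mathbf N$ when
$$Ad=E\delta,\qquad\delta\in T(\bar u\,|\,\Omega),\qquad\langle\nabla q(\bar u),\delta\rangle\le0.$$
The Hessian form is $\langle d,Hd\rangle+\langle\delta,W\delta\rangle$. For a critical direction and small $t>0$,
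$$h(\bar c+tAd)\le q(\bar u+t\delta)\le h(\bar c)+\tfrac12t^2\langle\delta,W\delta\rangle.$$
Also $h'(\bar c;Ad)\ge\langle\bar y,Ad\rangle=0$. Hence $h'(\bar c;Ad)=0$ and $h''(\bar c;Ad)\le\langle\delta,W\delta\rangle$. Under (SOSC), the Hessian form is therefore positive if $d\ne0$. If $d=0$ and $\delta\ne0$, it is positive by (L2).

Conversely, suppose $h'(\bar c;Ad)\le0$. Since $u(\cdot)$ is piecewise affine, $u(\bar c+tAd)=\bar u+t\delta$ for some $\delta$ and all small $t>0$. Then $(d,\delta)$ is critical and $\langle\delta,W\delta\rangle=h''(\bar c;Ad)$. This proves the reverse implication.

(f) Suppose $g+G$ is subregular. Take a nearby point $(x,y,u,\lambda)$ with small residual $\rho:=\operatorname{dist}(0,\Psi(x,y,u,\lambda))$. Theorem 2.1, applied to $\mathcal T$, gives $(z',y')\in\operatorname{gph}\partial h$ with
$$\|(z',y',\Theta(z',y'))-(c(x),y,u,\lambda)\|=O(\rho).$$
The vector $(\nabla c(x)^\top y',\,z'-c(x))$ belongs to $(g+G)(x,y')$ and has norm $O(\rho)$. So a KKT pair $(x^*,y^*)$ lies within $O(\rho)$ of $(x,y')$. Since $\Theta$ is Lipschitz, the corresponding zero of $\Psi$ lies within $O(\rho)$ of $(x,y,u,\lambda)$.

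Conversely, suppose $\Psi$ is subregular. Let $(x,y)$ be near $(\bar x,\bar y)$, and let $(\nabla c(x)^\top y,\,z-c(x))$ be a small element of $(g+G)(x,y)$. The point $(x,y,\Theta(z,y))$ is near the reference point and has a $\Psi$-residual of the same norm. Apply subregularity and project onto $(x,y)$.

By (a), isolated zeros correspond. This proves the strong version. ∎

### 5.1. Application: transfer of local convergence theory

Theorems 2.2, 4.1, and 5.1 immediately give the following.

**Corollary 5.1.** *At a KKT pair of $\mathbf P$,* (SOSC) *implies strong local minimality and metric subregularity of $g+G$. Moreover,* (SOSC) *and $M(\bar x)=\{\bar y\}$ hold if and only if $\bar x$ is a strong local minimizer and $g+G$ is strongly metrically subregular.*

These conclusions were previously obtained from the PLQ calculus [5, Theorem 5.1], [24]. They are now instances of the corresponding NLP theorems.

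**Remark 2.** The SQP subproblem does not depend on $(u^k,\lambda^k)$. In a one-step error estimate for $\mathbf N$, these variables may therefore be set to their optimal values. The estimate then bounds the next error by the current error in $(x,y)$ alone. This is how the quadratic estimate of Bonnans [4] passes to $\mathbf P_k$. The proof of Theorem 5.1(b) also allows any symmetric quasi-Newton matrix in place of $H_k$. Other NLP algorithms, such as stabilized SQP [9], can be run on $\mathbf N$, with their hypotheses read from Theorem 5.1.

## 6. Folding PLQ Functions

Strong second-order sufficiency tests the Hessian on a subspace that may be larger than the critical cone. To control it, we need a positive semidefinite admissible matrix. We obtain one as a Gram matrix.

**Definition 6.1** (Euclidean polyhedra and folds). A *Euclidean polyhedron* $X$ is a connected finite union of polytopes $P$, each carrying an inner product on $\operatorname{par}P$. The inner products of $P$ and $P'$ must agree on $\operatorname{par}(P\cap P')$. Their norms are denoted by $|\cdot|$. A *fold* is a map $w$ from $X$ to a Euclidean space such that each $P$ is a finite union of polytopes on which $w$ is affine and distance-preserving.

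Subdividing a segment shows that a fold is nonexpansive on each $P$.

**Theorem 6.1** (Zalgaller, Krat, Akopyan). *For every $\theta>0$, a Euclidean polyhedron has a fold whose image has diameter at most $\theta$.*

This is [15, Theorem 2.6], applied to a constant map after triangulating $X$ so that each $P$ is a subcomplex.

Now suppose the polytopes of $X$ form a simplicial complex. Write $\beta_v$ for the barycentric coordinate of a vertex $v$, and also for its linear part. If $\tau$ is a face of $\sigma$, each $z\in\sigma$ has a unique decomposition
$$z=s+t,\qquad s\in\operatorname{aff}\tau,\qquad t\perp\operatorname{par}\tau.\tag{4}$$
It is the same in every simplex containing $z$ and $\tau$. Define
$$\delta_\tau(s):=\min_{v\in\tau}\beta_v(s),$$
$$U(\tau,\sigma):=\{e\in\operatorname{par}\sigma\mid |e|=1,\ e\perp\operatorname{par}\tau,\ \beta_v(e)\ge0\text{ for the vertices }v\notin\tau\}.$$
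If $t\ne0$ in (4), then $t/|t|\in U(\tau,\sigma)$.

Fix $K\ge1$ that bounds $|\beta_v(e)|$ over all simplices and unit vectors. Then $s+re\in\sigma$ whenever $e\in U(\tau,\sigma)$ and $0\le Kr\le\delta_\tau(s)$. Call $z$ *$\tau$-deep* if $K|t|\le\delta_\tau(s)$.

**Lemma 6.1.** *For each $\theta\in(0,\pi/8)$ there is a fold $w_\theta$ of $X$, with image of diameter at most $\theta$, that has the following property. If $\tau$ is a common face of $\sigma$ and $\sigma'$, and $z=s+t\in\sigma$ and $z'=s'+t'\in\sigma'$ are $\tau$-deep, then*
$$\|w_\theta(z)-w_\theta(z')\|^2\le|s-s'|^2+|t|^2+|t'|^2-2\cos(4\theta)|t||t'|.\tag{5}$$

*Proof.* We attach shortcuts to $X$ and fold the enlarged polyhedron. In each $U(\tau,\sigma)$ choose a finite net of angular mesh at most $\theta$. For each $\tau$, add a new coordinate vector $n_\tau$ to the ambient space. For each net vector $e$ belonging to $\tau$, attach the polytope
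$$P(\tau,e):=\{s+ae+bn_\tau\mid s\in\tau,\ a,b\ge0,\ K(a+b)\le\delta_\tau(s)\}.$$
Extend the inner product of $\tau$ so that $e$ and $n_\tau$ are unit vectors, are orthogonal to $\operatorname{par}\tau$, and make angle $\theta$.

These inner products are compatible. The polytope $P(\tau,e)$ meets $X$, and the polytopes attached to other faces, only where $b=0$. There its metric is that of $X$. If $e\ne e'$, uniqueness in (4) shows that $P(\tau,e)$ and $P(\tau,e')$ meet only where $a=0$, and their metrics agree there. Apply Theorem 6.1 to the enlarged polyhedron to obtain $w_\theta$.

If $t=0$ or $t'=0$, the two points lie in one simplex, and (5) is nonexpansiveness. Otherwise put
$$e_0=t/|t|,\qquad e_2=n_\tau,\qquad e_4=t'/|t'|.$$
Choose net vectors $e_1\in U(\tau,\sigma)$ and $e_3\in U(\tau,\sigma')$ within angle $\theta$ of $e_0$ and $e_4$, respectively.

In $\operatorname{aff}\tau\times\mathbb C$, consider the segment from $(s,|t|)$ to $(s',|t'|\exp(4i\theta))$. It passes in order through points $(s_j,r_j\exp(ij\theta))$, $j=0,\dots,4$. The set $\{(s,\zeta)\mid K|\zeta|\le\delta_\tau(s)\}$ is convex, so $Kr_j\le\delta_\tau(s_j)$.

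Put $z_j:=s_j+r_je_j$. The four consecutive pairs lie in $\sigma$, $P(\tau,e_1)$, $P(\tau,e_3)$, and $\sigma'$. Each pair is no farther apart than the corresponding pair on the model segment. Hence $\|w_\theta(z)-w_\theta(z')\|$ is at most the length of that segment, which gives (5). ∎

**Lemma 6.2.** *Let $\varphi$ be strongly convex, homogeneous, and PLQ. There is a continuous piecewise linear map $w$ on $\operatorname{dom}\varphi$ such that*
$$\|w(z)\|^2=2\varphi(z),\qquad\langle w(z),w(z')\rangle\ge\varphi'(z';z)\qquad(z,z'\in\operatorname{dom}\varphi).\tag{6}$$

*Proof.* Triangulate $X:=\{z\in\operatorname{dom}\varphi\mid\|z\|_\infty\le1\}$ so that each simplex lies in a cone of a fan for $\varphi$. Give each maximal simplex $\sigma$ the inner product $\langle\cdot,Q_\sigma\cdot\rangle$ of its cone. These inner products are positive definite on $\operatorname{par}\sigma$. They agree on common faces, where they are Hessians of the same function.

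For maximal simplices $\sigma,\sigma'$, define on $\sigma\times\sigma'$
$$D(z,z'):=2\big[\varphi(z)-\varphi(z')-\langle Q_{\sigma'}z',z-z'\rangle\big].$$
By (2) and strong convexity, $D(z,z')\ge\mu\|z-z'\|^2$ for some $\mu>0$. We claim that, for small $\theta$,
$$\|w_\theta(z)-w_\theta(z')\|^2\le D(z,z')\quad\text{on every }\sigma\times\sigma'.\tag{7}$$

Suppose not. Then, for one pair $\sigma,\sigma'$, there are $\theta_k\downarrow0$ and points $z_k,z_k'$ violating (7). Since $D(z_k,z_k')<\theta_k^2$, we may assume that both sequences converge to the same point.

Call a common face $\tau$ *attracting* if, along a subsequence, the decompositions (4) satisfy
$$\delta_\tau(s_k)>0,\qquad\delta_\tau(s_k')>0,\qquad\frac{|t_k|}{\delta_\tau(s_k)}\to0,\qquad\frac{|t_k'|}{\delta_\tau(s_k')}\to0.$$
The face containing the limit point in its relative interior is attracting. Choose an attracting face $\tau$ of maximal dimension and pass to its subsequence. Let $b$ be its barycenter.

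The two quadratic pieces agree on $\operatorname{aff}\tau$. Expanding both at $s'$ gives
$$D(z,z')=|s-s'|^2+|t|^2+|t'|^2-2\langle Q_{\sigma'}t',t\rangle+2\kappa(s',t),\tag{8}$$
where $\kappa(s',t):=\langle(Q_\sigma-Q_{\sigma'})s',t\rangle$.

For $s\in\operatorname{ri}\tau$ and $e\in U(\tau,\sigma)$, relation (2) gives
$$\kappa(s,e)=\varphi'(s;e)-\langle Q_{\sigma'}s,e\rangle\ge0.$$
By continuity, $\kappa(\cdot,e)\ge0$ on $\tau$. Expanding $s$ in barycentric coordinates then yields $\kappa(s,e)\ge\delta_\tau(s)\kappa(b,e)$ on $\tau$.

For large $k$, both points are $\tau$-deep. Comparing (5) with (8), we obtain
$$\kappa(s_k',t_k)+\cos(4\theta_k)|t_k||t_k'|<\langle Q_{\sigma'}t_k',t_k\rangle.$$
In particular, $t_k$ and $t_k'$ are nonzero. We may assume that $e_k:=t_k/|t_k|\to e$ and $e_k':=t_k'/|t_k'|\to e'$. Dividing by $|t_k||t_k'|$ gives
$$\frac{\delta_\tau(s_k')}{|t_k'|}\,\kappa(b,e_k)+\cos(4\theta_k)<\langle Q_{\sigma'}e_k',e_k\rangle.$$
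Therefore $\kappa(b,e)=0$ and $\langle Q_{\sigma'}e',e\rangle\ge1$. By (8), $D(b+re,b+re')\le0$ for small $r>0$. Hence $e=e'$.

The point $b+re$ lies in the relative interior of a common face $\tau^+$ strictly containing $\tau$. Its additional vertices are those with $\beta_v(e)>0$. The ratio $\beta_v(z_k)/|t_k|$ tends to infinity for $v\in\tau$, to a positive number for $v\in\tau^+\setminus\tau$, and to zero otherwise.

The component of $z_k$ normal to $\tau^+$ depends linearly on the last group of coordinates, so it is $o(|t_k|)$. The projection of $z_k$ onto $\operatorname{aff}\tau^+$ therefore has all its barycentric coordinates bounded below by a positive multiple of $|t_k|$. The same argument applies to $z_k'$. Thus $\tau^+$ is attracting, a contradiction. This proves (7).

Near $0$, the map $w_\theta-w_\theta(0)$ is positively homogeneous of degree one. Let $w$ be its homogeneous extension to $\operatorname{dom}\varphi$. Distance preservation gives $\|w(z)\|^2=2\varphi(z)$.

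The cones $\mathbb R_+\sigma'$, over maximal simplices containing $0$, cover $\operatorname{dom}\varphi$. Expanding and rescaling (7) gives
$$\langle w(z),w(z')\rangle\ge\langle Q_{\sigma'}z',z\rangle\qquad(z\in\operatorname{dom}\varphi,\ z'\in\mathbb R_+\sigma').$$
Choose $\sigma'$ whose cone contains $z'+\epsilon z$ for all small $\epsilon\ge0$. The right side is then $\varphi'(z';z)$. ∎

**Theorem 6.2.** *Every strongly convex homogeneous PLQ function has a definite regular lift.*

*Proof.* Write the function as $\varphi+\frac\epsilon2\|\cdot\|^2$, with $\epsilon>0$ and $\varphi$ strongly convex. Take $w$ from Lemma 6.2 and a simplicial fan on whose cones $w$ is linear. By (6), this is a fan for $\varphi$, and the Gram matrix $Q_{ij}=\langle w(g_i),w(g_j)\rangle$ is admissible. Apply Proposition 4.1. ∎

## 7. Strong Metric Regularity and Robinson's Conditions

Fix a KKT pair $(\bar x,\bar y)$, and define
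$$h_0(z):=\begin{cases}\frac12h''(\bar c;z)&\text{if }h'(\bar c;z)=\langle\bar y,z\rangle,\\ +\infty&\text{otherwise.}\end{cases}$$
This function is homogeneous, convex, and PLQ [23, Proposition 13.9]. Condition (SOSC) says that $\langle d,Hd\rangle+2h_0(Ad)>0$ for $d\ne0$. Sarabi's reduction lemma [24, Theorem 2.3] states that
$$\operatorname{gph}\partial h-(\bar c,\bar y)\quad\text{and}\quad\operatorname{gph}\partial h_0\quad\text{agree near the origin}.\tag{9}$$

**Definition 7.1** (Local lift). A *local model* of $h$ is a convex PLQ function $\tilde h$ such that $\operatorname{gph}\partial\tilde h$ and $\operatorname{gph}\partial h$ agree near $(\bar c,\bar y)$. A *local lift* of $h$ is a regular lift of a local model.

Replacing $h$ by a local model changes neither $h_0$ nor the graph of $g+G$ near $((\bar x,\bar y),0)$. In particular, it leaves the Newton iteration unchanged near $(\bar x,\bar y)$.

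**Definition 7.2** (Uniform transversality). For a convex PLQ function $\varphi$, put
$$V(\varphi):=\operatorname{span}\bigcup_{z\in\operatorname{dom}\varphi}\operatorname{par}\partial\varphi(z).$$
The *uniform transversality condition* is
$$\operatorname{Null}(A^\top)\cap V(h_0)=\{0\}.\tag{UTC}$$

The transversality condition of [5] uses only $\operatorname{par}\partial h(\bar c)$. Condition (UTC) also includes the subgradient jumps at nearby points of the graph.

Let $L:=\operatorname{span}\operatorname{dom}h_0$, and let $Q_\sigma$ range over the maximal cones of a fan for $h_0$. The corresponding strong second-order condition is
$$\langle d,Hd\rangle+\langle Ad,Q_\sigma Ad\rangle>0\quad\text{for all }\sigma\text{ and all }d\ne0\text{ with }Ad\in L.\tag{SSOSC}$$

The first lemma shows that a lift need not constrain the directions orthogonal to all subgradient jumps.

**Lemma 7.1.** *Every convex PLQ function $\varphi$ has a regular lift for which*
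$$E^\top y\in\operatorname{Ran}(B^\top)\ \Longrightarrow\ y\in V(\varphi).\tag{10}$$
*If $\varphi$ has a definite regular lift, this lift can also be chosen definite.*

*Proof.* Start with a regular lift $(q,E,\Omega)$. Put $V=V(\varphi)$, and let $\Pi$ be the orthogonal projector onto $V^\perp$. The map $\eta(z):=\Pi\,\partial\varphi(z)$ is single-valued with piecewise polyhedral graph. Take $\Gamma$ for $\eta$ from Lemma 4.2.

Add variables $v\ge0$ and unconstrained variables $p\in\mathbb R^m$ and $\xi\in V^\perp$, using coordinates on $V^\perp$. Define
$$E^+(u,p,v,\xi):=Eu+\xi,\qquad q^+:=q(u)+\epsilon\Gamma(Eu,p,v)+\langle p,\xi\rangle+\rho\|\xi\|^2.$$
Property (L1) persists.

Choose $r\ge0$ so that $W+rE^\top E$ is positive definite on $\operatorname{Null}(B_J)$, with $r=0$ if the original lift is definite. Restrict the Hessian of $q^++\frac r2\|E^+\cdot\|^2$ to $B_Ju=0$. By (F1), it is positive definite on $\xi=0$ for small $\epsilon>0$. It is then positive definite on the whole subspace for large $\rho$. This gives (L2) and preserves definiteness.

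Every normal to $\operatorname{dom}\varphi$ is a difference of subgradients at one point, and so lies in $V$. Hence $\operatorname{dom}\varphi+V^\perp=\operatorname{dom}\varphi$, and the new lift has the correct image.

For $y\in\partial\varphi(z)$, Lemma 3.1 and (3) verify (1) at $(u(z),\eta(z),v(z),0)$. In the variable $\xi$, the required equation is $\eta(z)=\Pi y$. Thus (L3) holds.

Finally, no constraint involves $\xi$. The $\xi$-component of the hypothesis in (10) therefore reads $\Pi y=0$. ∎

The next lemma shows that (UTC) is necessary for LICQ even if nonlinear lifts are allowed.

**Lemma 7.2.** *Suppose a local model of $h$ has, near $\bar c$, a representation*
$$\tilde h(z)=\min_u\{\psi_0(z,u)\mid\psi_i(z,u)\le0\ (i\in I),\ \psi_i(z,u)=0\ (i\in J)\}$$
*with $\mathcal C^1$ data. Suppose it has minimizers $u(z)$ tending to $\bar u=u(\bar c)$ as $z\to\bar c$ in $\operatorname{dom}\tilde h$. If the program obtained by substituting $z=c(x)$ satisfies* LICQ *at $(\bar x,\bar u)$, then* (UTC) *holds.*

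*Proof.* Let $\mathcal A$ index the constraints active at $(\bar c,\bar u)$. Their gradients in $(z,u)$ are linearly independent there and nearby.

If $z$ is near $\bar c$ and $y\in\partial\tilde h(z)$, then $(z,u(z))$ locally minimizes $\psi_0-\langle y,\cdot\rangle$ under the constraints. Subtracting the KKT conditions for two subgradients $y,y'$ gives
$$(y-y',0)\in\operatorname{span}\{\nabla\psi_i(z,u(z))\mid i\in\mathcal A\}.$$
Let $\eta,\eta'\in\partial h_0(\zeta)$. By (9), this applies to $z=\bar c+t\zeta$, $y=\bar y+t\eta$, and $y'=\bar y+t\eta'$ for small $t>0$. Divide by $t$ and let $t\downarrow0$. Linear independence keeps the coefficients bounded, so $(\eta-\eta',0)$ lies in the span of the active gradients at $(\bar c,\bar u)$.

Every $y\in V(h_0)$ therefore satisfies $(y,0)=\sum_{i\in\mathcal A}\lambda_i\nabla\psi_i(\bar c,\bar u)$ for some $\lambda$. If also $A^\top y=0$, then LICQ forces $\lambda=0$, and so $y=0$. ∎

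We can now determine exactly when Robinson's conditions are available.

**Theorem 7.1** (Lifts satisfying Robinson's conditions). *Let $(\bar x,\bar y)$ be a KKT pair of $\mathbf P$. Some local lift gives a program $\mathbf N$ satisfying* LICQ *at the corresponding point if and only if* (UTC) *holds. Moreover, the following are equivalent:*

(a) *for some local lift, $\mathbf N$ satisfies Robinson's conditions at the corresponding KKT pair;*

(b) (UTC) *holds, $\bar x$ is a local minimizer of $\mathbf P$, and $g+G$ is strongly metrically regular at $(\bar x,\bar y)$ for $0$;*

(c) (UTC) *and* (SSOSC) *hold.*

*Proof.* Lemma 7.2 shows that LICQ requires (UTC). Conversely, take a lift $(q,E,\Omega)$ of $h_0$ satisfying (10). By (9), the function $\langle\bar y,z-\bar c\rangle+h_0(z-\bar c)$ is a local model. It has the regular lift
$$q(u)+\langle\bar y,Eu\rangle,\qquad(u,u_0)\mapsto Eu+u_0\bar c,\qquad\Omega\times\{1\}.\tag{11}$$
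A linear relation among the active gradients of $\mathbf N$ gives $A^\top y=0$ and $E^\top y\in\operatorname{Ran}(B^\top)$. By (10) and (UTC), $y=0$. By (L1), the remaining coefficients vanish. Thus LICQ holds.

**(a) ⇒ (b).** We have just seen that (UTC) holds. By Theorem 2.2(c), $\Psi$ is strongly metrically regular. Perturb only the equations $\nabla c(x)^\top y=0$ and $Eu-c(x)=0$. Lemma 3.1(b) identifies the nearby solutions with those of the perturbed inclusion for $g+G$. Hence $g+G$ is strongly metrically regular.

Theorem 5.1(e) gives (SOSC) for the local model. Since $h_0$ is unchanged, (SOSC) holds for $h$. By Corollary 5.1, $\bar x$ is a local minimizer.

**(b) ⇒ (c).** Linearize $g$, use (9), and rescale by homogeneity. Strong regularity shows that
$$Hd+A^\top y=v,\qquad y\in\partial h_0(Ad+p)\tag{12}$$
has exactly one solution $(d,y)$ for each $(v,p)$.

The convex set $M(\bar x)$ has an isolated point, so it is a singleton. This implies (BCQ) [5, Lemma 3.1]. The second-order necessary condition [23, Theorems 13.14 and 13.24] then gives
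$$\chi(d):=\tfrac12\langle d,Hd\rangle+h_0(Ad)\ge0\qquad(d\in\mathbb R^n).$$
Any zero of $\chi$ is a minimizer and yields a solution of (12) with $(v,p)=0$. Hence $\chi(d)>0$ for $d\ne0$.

Fix a maximal cone $\sigma$ and $p\in\operatorname{ri}\sigma$. Put $v=A^\top Q_\sigma p$ and
$$\chi_p(d):=\tfrac12\langle d,Hd\rangle+h_0(Ad+p)-\langle v,d\rangle.$$
This function has bounded level sets. Otherwise, division by $\|d\|^2$ along an unbounded sequence, together with lower semicontinuity, would give a unit vector with $\chi\le0$. So $\chi_p$ attains its minimum.

Every minimizer yields a solution of (12). By (2), the pair $(0,Q_\sigma p)$ is a solution. Therefore $0$ is the unique minimizer. If $d\ne0$ and $Ad\in L$, then $p+tAd\in\sigma$ for small $t>0$, and
$$0<\chi_p(td)-\chi_p(0)=\tfrac12t^2\big(\langle d,Hd\rangle+\langle Ad,Q_\sigma Ad\rangle\big).$$
This is (SSOSC).

**(c) ⇒ (a).** By (F1), there is $r$ such that all the forms
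$$\langle d,Hd\rangle+\langle z,Q_\sigma z\rangle+r\|z-Ad\|^2$$
are positive definite on $\mathbb R^n\times L$. In particular, $H+rA^\top A\succ0$. Thus
$$S(z):=\min_d\big\{\langle d,Hd\rangle+r\|z-Ad\|^2\big\}$$
is a quadratic form on $\mathbb R^m$. It satisfies
$$S(Ad)\le\langle d,Hd\rangle,\qquad\langle z,Q_\sigma z\rangle+S(z)>0\quad(0\ne z\in L).\tag{13}$$
By (F2), $\varphi:=h_0+\frac12S$ is strongly convex. Also $V(\varphi)=V(h_0)$.

Theorem 6.2 and Lemma 7.1 give a definite lift of $\varphi$ satisfying (10). Let $W$ be its Hessian. Subtract $\frac12S(Eu)$ from its objective to obtain a regular lift of $h_0$, and form the local lift (11). As shown above, $\mathbf N$ satisfies LICQ.

A direction in the null space of its equality constraints has the form $(d,\delta,0)$, with $Ad=E\delta$ and $B_J\delta=0$. On this direction, the Hessian of the Lagrangian takes the value
$$\langle d,Hd\rangle-S(Ad)+\langle\delta,W\delta\rangle.$$
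If $\delta\ne0$, this is positive by (13) and definiteness. If $\delta=0$ and $d\ne0$, then $Ad=0$, and it is positive by (SSOSC). Robinson's conditions follow. ∎

**Remark 3.** Condition (UTC) is redundant in (b) when $h$ is differentiable or polyhedral. In the first case, $V(h_0)=\{0\}$. In the second, $h_0$ is the indicator of a cone, so $V(h_0)=\operatorname{par}\partial h_0(0)$. Failure of (UTC) would then give two solutions of (12) with $d=0$, $p=0$, and the same $v$.

For general PLQ functions the condition is not redundant. The outer function below appears in [5, Example 1] as a failure of partial smoothness.

**Example 1.** Let $h(z)=\|z\|_1^2$ on $\mathbb R^2$, let $c(x)=(x,2x)$, and take $(\bar x,\bar y)=(0,0)$. The perturbed KKT system is
$$y_1+2y_2=v,\qquad y\in\partial h(c(x)+p).$$
It determines $x$ as the minimizer of the strongly convex function $(|x+p_1|+|2x+p_2|)^2-vx$. Every subdifferential of $h$ is a point or a segment parallel to a coordinate axis, so the first equation also determines $y$. Hence $(g+G)^{-1}$ is everywhere defined, single-valued, and piecewise affine. The KKT mapping is therefore strongly metrically regular at the strong minimizer $0$.

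On the other hand, $h_0=h$ and $V(h_0)=\mathbb R^2$, while $(2,-1)\in\operatorname{Null}(A^\top)$. By Lemma 7.2, no local lift satisfies LICQ, and neither does any smooth formulation of the kind considered there. Thus strong metric subregularity in PLQ convex-composite optimization always reduces to its NLP counterpart, while strong metric regularity at a minimizer reduces to Robinson's conditions exactly when (UTC) holds.
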